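# When Boundary Noise Leaves the Boundary: A Bias Jump in Markov Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Errors in segmentation masks are often modeled as a displacement of the true boundary. The Markov label noise of Yao et al. (2023) generates them by $T$ random expansions and shrinkages, with expansion preference $\theta_1$ and marching probability $\theta_2$. We ask whether a weak preference gives a weak bias when $T$ is large. In every dimension $d\ge2$, and for all small $\theta_2$, it does not. We prove that the boundary dissolves into a salt-and-pepper band of width of order $\theta_2T$, in which the chain forgets the true mask. As a result, the bias jumps. The Bayes boundary of a half-space is exact at $\theta_1=1/2$, but it moves by order $\theta_2T$ as soon as $|\theta_1-1/2|\ge T^{-b}$. Here $b$ can be any constant if $\theta_2$ is small enough. With the model's final random flips, unbiased noise turns the Bayes mask into the negative of the true mask inside the band. The proof extends complete convergence for the threshold voter model to slightly asymmetric updates in a random time environment, with rates.

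## 1 Introduction

Segmentation networks inherit the systematic errors of their training masks. These errors are spatially correlated, so methods that remove them rely on a model of how an annotator departs from the true contour.

Yao et al. (2023) proposed a Markov model for this purpose. At each step, one coin chooses between expansion and shrinkage, and each boundary pixel follows that choice with probability $\theta_2$. They interpret the result as a distortion of the boundary and regard $\theta_1=1/2$ as free of bias. Their Spatial Correction removes the bias by offsetting a signed distance function. Their formula for the Bayes mask covers one step, whereas their experiments use 80 to 400 steps with small $\theta_2$.

It is natural to expect that many steps move the boundary like a random walk, giving a bias of about $(2\theta_1-1)\theta_2T$. This is correct in one dimension. In an image, however, a shrinkage can leave a foreground pixel behind, and that pixel has a boundary of its own. We show that such fragments multiply, so that each label invades the other at a positive speed. The preference then sets the density of foreground in a wide mixed band. The Bayes mask assigns the whole band to the more frequent label, however small its advantage.

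We make three contributions.

- We prove that Markov label noise with small $\theta_2$ and $\theta_1$ near $1/2$ has a unique mixed equilibrium, which spreads from the true boundary at linear speed.
- We show that the bias jumps at $\theta_1=1/2$, and that random flips can invert the Bayes mask.
- We derive two limits of offset correction. Every offset can have a vanishing Dice score, and the Bayes boundary can require an arbitrarily high polynomial number of annotations to locate.

## 2 Related Work

Models of spatial label noise either deform a mask smoothly or update its pixels locally. Nordström et al. (2023) study Gaussian deformations and show that the pixel marginals are a convolution of the true mask. The model of Yao et al. (2023) is of the second kind. Shimaya and Saiko (2026) compare Spatial Correction empirically with correction by a pretrained segmenter. We know of no published analysis of the Markov model near $\theta_1=1/2$ for large $T$.

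**Threshold Voter Models.** As $(\theta_1,\theta_2)\to(1/2,0)$, the Markov model becomes the threshold voter model of Cox and Durrett (1991). Liggett (1994) proved that its two labels coexist, and Handjani (1999) identified its weak limit from every initial state. Sturm and Swart (2008) and Cox and Perkins (2014, 2023) treat related systems. These convergence proofs use a parity duality that requires symmetry between the labels. We use that duality only at the limit point. There we obtain a rate, and the rate lets us pass to nearby asymmetric chains.

**Percolation with Random Time Layers.** All pixels share one coin, so a long run of shrinkages affects the entire image. Kesten et al. (2022) proved survival of oriented percolation with rare bad layers; see also Leproult and Vares (2026). We need quantitative connections between arbitrary sets. We obtain them by combining the unpredictable paths of Benjamini et al. (1998) and Häggström and Mossel (1998) with the inequality of Janson (1990).

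## 3 Method

Section 3.1 rewrites the noise so that all masks can be driven by the same randomness. Section 3.2 shows that both labels spread, and then that the chain forgets its initial state where they meet. The reason is that an updated pixel with a mixed neighborhood simply copies the coin. Section 3.3 thresholds the resulting marginals to find the Bayes mask. All proofs are in the Appendix.

**Notations.** Pixels are points of $\mathbb Z^d$ with $d\ge2$. On a finite image, the pixelwise results apply farther than $T$ from the frame. A mask $Y$ is identified with its foreground set. We write $\|\cdot\|$ for the sup norm, $Q_R(s)=\{x:\|x-s\|\le R\}$ and $Q_R=Q_R(0)$. The set $\bar N_s$ consists of $s$ and its $2d$ neighbors. Put
$$\tau=\theta_2T,\qquad \Theta_\delta=\{(\theta_1,\theta_2):|\theta_1-\tfrac12|\le\delta,\ 0<\theta_2\le\delta\}.$$
Positive constants $c,C$ may change between lines. They depend only on $d$ and the exponents $a,b$.

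### 3.1 Modeling Label Noise as a Particle System

The following is Definition 1 of Yao et al. (2023) in a different notation.

**Definition 1 (Markov Label Noise).** Start from $Y^{(0)}=Y$. At each step, toss one coin that shows $+$ with probability $\theta_1$ and $-$ otherwise. Give each pixel a *mark* of that sign, independently with probability $\theta_2$. Simultaneously, each marked pixel $s$ takes the maximum label on $\bar N_s$ if the sign is $+$, and the minimum if it is $-$. After $T$ steps, obtain $\tilde Y$ by flipping each pixel with $Y^{(T)}(s)=Y(s)$, independently with probability $\theta_3$. The *Bayes mask* is
$$\tilde c=\{s:P(\tilde Y(s)=1)\ge1/2\}.$$

The chain is monotone in $Y$ and in $\theta_1$. Exchanging the labels replaces $\theta_1$ by $1-\theta_1$.

Let $h=\lceil1/\theta_2\rceil$, place step $j$ at time $j/h$, and write $Y_t$ for the mask at time $t$. As $(\theta_1,\theta_2)\to(1/2,0)$, the marks at each pixel become an independent rate-one Poisson process with fair signs. We call the resulting dynamics the *Poisson limit*. It is the threshold voter model.

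**Definition 2 (Mixed Mask).** A mask is *$(n,R)$-mixed at $s$* if $Q_R(s)$ contains at least $n$ pixels of each label. If $s$ is omitted, it is the origin.

The labels need not be interleaved. A solid object is mixed at every pixel near its boundary.

### 3.2 Forgetting the True Boundary

**Lemma 1.** *There is $v_0=v_0(d)\in(0,1)$ with the following property. For every $a\ge1$ there are $\delta,C>0$ such that, on $\Theta_\delta$ and in the Poisson limit,*
$$P(Y_t\text{ is constant on }A)\le Cn^{-a}$$
*whenever $Y$ is $(n,v_0t)$-mixed, $A\subset Q_{v_0t}$ and $|A|\ge n$.*

Set $\bar v=30d$ and $K=\lceil(4\bar v+2)/v_0\rceil+2$. For integers $L$, define
$$\pi(L)=\sup P\big(Y_{KL}(0)\ne Y'_{KL}(0)\big).$$
The supremum is over pairs of $(L,L)$-mixed masks, run with the same marks.

**Lemma 2.** *In the Poisson limit, $\pi(L)\le CL^{-a}$ for every $a\ge1$.*

Such a bound at one large scale implies a bound at all larger scales. This carries the result over to the discrete chain.

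**Theorem 1.** *Let $v=v_0/4$. For every $b\ge1$ there are $\delta,C>0$ such that the following hold on $\Theta_\delta$, for all $T$ and $n$.*

*(a) If $Y$ and $Y'$ are $(n,v\tau)$-mixed at $s$ and are run with the same marks, then*
$$P\big(Y^{(T)}(s)\neq Y'^{(T)}(s)\big)\le Cn^{-b}.$$

*(b) There is a unique stationary law $\nu$ under which both labels occur infinitely often, and it is translation invariant. If $Y$ is $(n,v\tau)$-mixed at every pixel of a finite window $W$, then the law of $Y^{(T)}$ on $W$ is within $C|W|n^{-b}$ of $\nu$ in total variation.*

*(c) Every finite pattern has positive $\nu$-probability. The foreground density $\rho$ of $\nu$ equals $1/2$ when $\theta_1=1/2$. Otherwise $(\rho-\frac12)/(\theta_1-\frac12)\ge1/C$.*

*(d) For every $Y$, the law of $Y^{(T)}$ converges weakly to a mixture of the two constant masks and $\nu$. Each constant mask is weighted by the probability of ever reaching it.*

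In particular, isolated foreground pixels and one-pixel holes have positive density in the band. The speed $v$ depends only on $d$, so it does not vanish with the preference.

### 3.3 Bias of the Bayes Mask

The next theorem allows every preference and every flipping probability.

**Theorem 2.** *For every $b\ge1$ there are $\delta,C>0$ such that the following holds for $0<\theta_2\le\delta$ and $\theta_1,\theta_3\in[0,1]$. Suppose that $Y$ is $(n,v\tau)$-mixed at $s$ and*
$$|\theta_1-\tfrac12|+\theta_3\ge Cn^{-b}.$$
*If $\theta_1\ge1/2$ and $s\notin Y$, then $s\in\tilde c$. If $\theta_1\le1/2$ and $s\in Y$, then $s\notin\tilde c$.*

## 4 Examples

### 4.1 Results

Fix $b\ge1$ and $\theta_2\le\delta$ as in Theorem 2, and let $T$ be sufficiently large.

**Straight boundary.** Let $Y=\{s:s_1\le0\}$ and $\theta_3=0$. By monotonicity, $\tilde c=\{s:s_1\le\Delta_T\}$ for an integer $\Delta_T$.

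**Corollary 1.** *If $\theta_1=1/2$, then $\Delta_T=0$. If $|\theta_1-1/2|\ge T^{-b}$, then $\Delta_T$ has the sign of $\theta_1-1/2$, and*
$$v\theta_2T/2\le|\Delta_T|\le\bar v\theta_2T+1.$$

**Learning the Bayes boundary.** The error guarantee of Yao et al. (2023, Theorem 1) exceeds $\varepsilon_0$, the error of the network in learning the signed distance $\tilde\phi$ of $\tilde c$. Near $\theta_1=1/2$, this error is of the same order as the bias itself.

**Corollary 2.** *In the same setting, let a learner estimate $\tilde\phi(0)$ from at most $T^{2b-1}/32$ independent annotations. For one of the two values $\theta_1=1/2\pm T^{-b}$, its expected absolute error is at least $v\theta_2T/4$. This holds even if it knows $Y$, $T$ and $\theta_2$.*

**Unbiased noise with random flips.** At $\theta_1=1/2$, both conclusions of Theorem 2 apply.

**Corollary 3.** *Let $\theta_1=1/2$ and $\theta_3>0$, and fix a finite $Y$ with $|Y|\ge(C/\theta_3)^{1/b}$. For large $T$,*
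$$\tilde c\cap Q_{v\tau/2}=Q_{v\tau/2}\setminus Y.$$
*Every offset $\{\tilde\phi\le x\}$, $x\in\mathbb R$, has Dice score at most $2|Y|/|Q_{v\tau/2}|$ against $Y$.*

### 4.2 Ablation Study

**Removing Fragmentation.** If $d=1$ or $\theta_2=1$, a half-space remains a half-space. Its edge is a random walk with mean $(2\theta_1-1)\tau$ and variance at most $\tau$. Since $\Delta_T$ is a median, $|\Delta_T-(2\theta_1-1)\tau|\le\sqrt\tau$. There is no jump of order $\tau$.

**Improving the Rate.** Let $Y$ consist of $n$ isolated pixels, and take the least $k$ with $n(1-\theta_2)^k\le1/2$. The first $k$ steps erase $Y$ with probability at least $(1-\theta_1)^k/2$, which is polynomial in $1/n$. By Theorem 1(d), the error in Theorem 1(b) cannot decay faster than a power of $n$ at fixed parameters. Thus $\delta$ must depend on $b$.

### Conclusion

For small marching probability, nearly unbiased Markov label noise replaces the boundary by a growing mixed band, and its bias jumps at $\theta_1=1/2$. Our constants are not explicit, so we make no numerical claim about the experiments of Yao et al. (2023). Those experiments also apply a smoothing filter that is not part of Definition 1. Whether the jump persists for $\theta_2$ close to one remains open.

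## A Appendix

Bounds of the form $Cn^{-a}$ need only be proved for large $n$. We use this without comment.

### A.1 Auxiliary Results

**Speed limit.** Influence on $s$ during $[0,t]$ travels along lattice paths $s=s_0,\dots,s_k$ with marks at $s_0,\dots,s_{k-1}$ at strictly decreasing times. Since $h\theta_2\le2$, the expected number of such chains is at most $(4dt)^k/k!$. This is at most $e^{-k}$ for $k\ge\bar vt$. So if $R\ge\bar vt$, then outside an event of probability $e^{-R}$, the labels of $s$ during $[0,t]$ depend only on the initial labels and marks in $Q_R(s)$. The same bound limits the spread of the particle processes below.

**Backward process.** Put particles on a set $A_0=A$ and read the marks backward from time $t$. A $-$ mark removes the particle it falls on. A $+$ mark on a particle at $x$ fills $\bar N_x$. Call the resulting process $(A_u)$. Induction over the marks gives
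$$A_t\cap Y\ne\emptyset\ \Longrightarrow\ A\cap Y_t\ne\emptyset.\tag{A.1}$$
The process is additive in $A$, increasing in the $+$ marks and decreasing in the $-$ marks. *Confining* it to a set means suppressing births outside that set.

**Cited results.** Besides Harris's inequality, we use three results.

1. Consider the spin system on $\mathbb Z^d$, $d\ge2$, in which $1\to0$ at rate one, and $0\to1$ at rate one when some nearest neighbor is $1$. It has a nontrivial invariant measure (Liggett, 1994). Equivalently, in the Poisson limit, $(A_u)$ survives from one particle with positive probability.
2. For every $p<1$ there is $\epsilon>0$ such that any $4$-dependent binary field on $\mathbb Z^d$ with marginals at least $1-2\epsilon$ dominates independent Bernoulli$(p)$ variables (Liggett et al., 1997).
3. Let $X=\sum_iw_i\mathbf 1_{E_i}$ be a finite sum, with $w_i>0$ and increasing events $E_i$ in a product space. Let $\mathcal E=\sum w_iw_jP(E_i\cap E_j)$, summed over ordered pairs that share a coordinate, including $i=j$. Then $P(X=0)\le\exp(-(\mathbb EX)^2/(2\mathcal E))$ (Janson, 1990; Riordan and Warnke, 2015, Remark 3).

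The next lemma adapts the block argument of Bezuidenhout and Grimmett (1990); see also Bezuidenhout and Gray (1994). Given $r<\ell$, call a translate of $Q_r$ a *seed*. Tile $\mathbb Z^d$ by the *cells* $\Gamma_w=Q_{3\ell}((6\ell+1)w)$, $w\in\mathbb Z^d$.

**Lemma 3.** *For every $\epsilon>0$ there are integers $r<\ell$ and $H$ such that the following holds in the Poisson limit. Start $(A_u)$ from any seed inside $\Gamma_0$, confined to $\bigcup_{\|w\|\le2}\Gamma_w$. With probability at least $1-\epsilon$, at time $H$ it contains a seed inside every $\Gamma_w$ with $\|w\|\le1$.*

*Proof.* Fix a small $\eta>0$. By result 1 and ergodicity, almost surely the process from some single pixel survives. By additivity, we can choose $r$ so that the process from $Q_r$ survives with probability greater than $1-\eta^2$. We start from $Q_r$ and establish two facts. Let $q_0>0$ be the probability that a particle has filled the seed centered at it after one time unit, using only marks in that seed.

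(i) *The probability of surviving with no seed in $A_u$ tends to zero as $u\to\infty$.* A set of bounded size dies in unit time with probability bounded below, so $|A_u|\to\infty$ on survival. Well-separated particles of $A_{u-1}$ then give independent trials with success probability $q_0$.

(ii) *The probability of surviving, and leaving $Q_{2\ell}$ before containing a seed whose center has norm at least $\ell$, tends to zero as $\ell\to\infty$.* Let $u_1$ be the first time with a particle of norm at least $\ell$. Let $u_{i+1}$ be the first such time from $u_i+1$ on. On survival these times are finite. Each gives a trial with success probability $q_0$, so $k$ trials occur and all fail with probability at most $(1-q_0)^k$. To leave $Q_{2\ell}$ by time $u_k+1$, the largest norm must rise by more than $\ell/k$ during some $[u_i,u_i+1]$, starting inside $Q_{2\ell}$. For large $\ell$ this has probability at most $k|Q_{2\ell}|e^{-\ell/k}$. Let $\ell\to\infty$ and then $k\to\infty$.

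Now confine the process to $Q_{2\ell}$. Let $\mathcal T_u$ be the event that it contains a seed at time $u$. Let $\mathcal S_u$ be the event that, by time $u$, it has contained a seed whose center has norm at least $\ell$. By (i), (ii) and Harris's inequality, there is $u_0\ge1$ such that
$$P(\mathcal T_u^c)P(\mathcal S_u^c)\le P(\mathcal T_u^c\cap\mathcal S_u^c)\le\eta^2$$
for all $u\ge u_0$ and all large $\ell$.

The function $P(\mathcal S_u^c)$ is continuous and nonincreasing. It exceeds $\eta$ at $2u_0$ if $\ell$ is large. Its limit is at most $\eta^2$, because the confined process dies out. Hence it equals $\eta$ at some $U>2u_0$, and then $P(\mathcal T_u^c)\le\eta$ for all $u\in[U/2,U]$.

Split these events into at most $d2^d$ symmetric increasing events, according to the position of the center. By Harris's inequality, each of the following moves from a seed to a new seed fails with probability at most $\eta^{1/(d2^d)}$. In both, the displacement lies in $Q_{2\ell}$ and in a prescribed closed orthant.

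- A *wait* takes a prescribed time in $[U/2,U]$.
- A *trip* takes time at most $U$ and changes a prescribed coordinate by at least $\ell$.

Fix $w$ with $\|w\|\le1$, and always choose the orthant pointing toward the center of $\Gamma_w$. Each coordinate error $e$ starts at most $10\ell$. It is at most $\max(e,2\ell)$ after any move, and at most $\max(e-\ell,2\ell)$ after a trip in that coordinate. So $8d$ trips reduce all errors to $2\ell$.

Put $H=\lceil(8d+1)U\rceil$. The remaining time splits into at most $8d+2$ waits. The final seed lies inside $\Gamma_w$, and all particles used lie in $Q_{10\ell+1}$. By the strong Markov property and a union bound over $w$, the failure probability is at most $3^d(16d+2)\eta^{1/(d2^d)}$. This is below $\epsilon$ for small $\eta$. ∎

The following is a version of unpredictable paths with both endpoints constrained.

**Lemma 4.** *There is $\alpha=\alpha(d)>1$ such that the following holds. If $A',B'\subset Q_{N/4}$ each have at least $n$ points, there is a random path $\gamma_0\in A',\gamma_1,\dots,\gamma_N\in B'$ with steps in $Q_1$ such that*
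$$\mathbb E[\alpha^I\mathbf 1_{I\ge1}]\le Cn^{-1/6}.$$
*Here $I=\#\{i:\gamma_i=\gamma_i'\}$, and $\gamma'$ is an independent copy of $\gamma$.*

*Proof.* Take independent uniform points $x\in A'$, $y\in B'$ and $\xi_{k,j}\in[-1,1]^d$. Let $\Lambda_{k,j}(i)=(2^k-|i-j2^k|)_+$. Summing over the tents with $k\ge0$ that are supported in $[0,N]$, set
$$\gamma_i=\Big\lfloor x+\frac iN(y-x)+\frac1{26}\sum_{k,j}2^{-k/4}\Lambda_{k,j}(i)\,\xi_{k,j}\Big\rfloor .$$
At most two tents of each scale overlap. The expression being rounded therefore has slope at most $\frac12+\frac2{26}\sum_k2^{-k/4}<1$, so the steps lie in $Q_1$.

Fix $i_1<\dots<i_m$, put $i_0=0$, and let $\lambda_j=\min(i_j-i_{j-1},N-i_j)$. If $\lambda_j\ge2$, choose $k$ with $2^{k+1}\le\lambda_j<2^{k+2}$. Some tent of scale $k$ has height at least $2^{k-1}$ at $i_j$ and is supported in $(i_{j-1},N)$. Its coefficient does not affect the path up to time $i_{j-1}$. Given all other variables, $\gamma_{i_j}$ equals any specified point with probability at most $C2^{-3kd/4}$. Since $d\ge2$, we obtain
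$$P(\gamma_{i_j}=\gamma'_{i_j}\text{ for all }j)\le\prod_j\psi(\lambda_j),\qquad\psi(\lambda)=C(1+\lambda)^{-3/2}.$$
With $S=2\sum_{\lambda\ge0}\psi(\lambda)$, summing over the indices gives $\mathbb E\binom Im\le S^m$. Hence $\mathbb E\alpha^{2I}\le2$ for $\alpha^2=1+1/(2S)$.

For $i\le N/2$, the map $x\mapsto\gamma_i$ is at most $2^d$-to-one when the other variables are fixed. The same holds for $y$ when $i\ge N/2$. Therefore
$$P(I\ge1)\le2\sum_{i\ge0}\min(2^d/n,\psi(i))\le Cn^{-1/3}.$$
Cauchy–Schwarz completes the proof. ∎

### A.2 Proofs

**Proof of Lemma 1.** By (A.1) and label exchange, it suffices to bound $P(A_t\cap Y=\emptyset)$. Put $p=\alpha^{-1/2}$. Take $\epsilon$ from result 2 and $r,\ell,H$ from Lemma 3, and set $v_0=1/(10H)$. Since $n\le|Q_{v_0t}|$, we may assume that $t$ is large.

*Good layers.* Divide backward time into $M=\lfloor t/H\rfloor$ layers of length $H$ and a remainder. Call a layer *good* if all partial sums of its $\pm1$ coins have absolute value at most $\eta h$. As $\eta,\theta_2\to0$, the marks conditioned on any good coin sequence converge to the Poisson limit on bounded regions, uniformly in that sequence. We can therefore fix $\eta,q>0$ so that, for small $\theta_2$, the following hold conditionally on the coins.

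- In a good layer, the event of Lemma 3 has probability at least $1-2\epsilon$.
- In a good layer, any given particle fills its cell, using only marks in that cell, with probability at least $q$.
- In any layer, and in the remainder, a given cell receives no marks with probability at least $q$.

By Kolmogorov's inequality, the probability that a layer is bad tends to zero with $\delta$. Fix an integer $m\ge6a$, and $\beta\in(0,1/2]$ with $1-\beta q^{-m}\ge p^m$. For small $\delta$, at most $\beta M$ layers are bad, except with probability $e^{-cM}\le Cn^{-a}$. We work on this event. In the Poisson limit, every layer counts as good.

*Comparison with percolation.* Let $N+2$ be the number of good layers. Let $g_0,\dots,g_{N+2}$ count the bad layers before, between and after them. For large $t$ we have $N/4\ge v_0t$. So the cells meeting $A$ and those meeting $Y\cap Q_{v_0t}$ have index sets $A',B'\subset Q_{N/4}$, each of size at least $cn$.

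Consider a path $\gamma_0\in A',\dots,\gamma_N\in B'$ with steps in $Q_1$. Particles can follow it in this way:

- Fill $\Gamma_{\gamma_0}$ in the first good layer.
- Pass a seed along the path in the next $N$ good layers.
- Fill $\Gamma_{\gamma_N}$ in the last good layer.
- Receive no marks in the current cell at all other times.

If all of this happens, $A_t$ meets $Y$.

Reveal the layers in order. In each cell, select a particle or seed as required, and declare success if there is none. Given the past, the passing events are $4$-dependent, so they dominate independent Bernoulli$(p)$ variables. The other events are independent across cells. Thus, given the coins, $P(A_t\cap Y=\emptyset)$ is at most the probability $F$ that there is no open path from $A'$ to $B'$ in independent oriented site percolation with level probabilities
$$p_0=pq^{g_0+g_1+2},\qquad p_i=pq^{g_{i+1}}\ \ (0<i<N),\qquad p_N=pq^{g_{N+1}+g_{N+2}+2}.$$

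*Averaging over the coins.* Apply result 3 to the events that a path is open. Weight each path by its probability in Lemma 4 divided by $\prod_ip_i$. Then $\mathbb EX=1$, and
$$F\le e^{-1/(2\mathcal E)}\le m!\,(2\mathcal E)^m,\qquad \mathcal E=\mathbb E_{\gamma,\gamma'}\Big[\mathbf 1_{I\ge1}\prod_{i:\gamma_i=\gamma_i'}p_i^{-1}\Big].$$
Given $N$, the bad layers form a uniform subset of size $B\le\beta M$. Prescribed lower bounds on any of the gaps, with sum $k\le B$, hold with probability $\binom{M-k}{B-k}/\binom MB\le\beta^k$. Hence, for any set $J$ of gaps,
$$\mathbb E\Big[\prod_{j\in J}q^{-mg_j}\Bigm|N\Big]\le(1-\beta q^{-m})^{-|J|}\le p^{-m|J|}.$$
A product of $p_i^{-1}$ over $I$ levels involves at most $I+2$ gaps. Its conditional $L^m$ norm is therefore at most $q^{-4}\alpha^{I+1}$. Minkowski's inequality and Lemma 4 give $\mathbb E[\mathcal E^m\mid N]\le Cn^{-m/6}\le Cn^{-a}$. ∎

A box of integer radius $L$ contains $L$ disjoint sets of size $L$. Lemma 1 therefore gives the following. If $Y$ is $(L,v_0t)$-mixed and $Q_L(x)\subset Q_{v_0t}$, then
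$$P\big(Y_t\text{ is not }(L,L)\text{-mixed at }x\big)\le CL^{1-a}.\tag{A.2}$$

**Proof of Lemma 2.** We give a quantitative form of the duality strategy of Handjani (1999) and Cox and Perkins (2014). Every exponent $a$ is available in the Poisson limit.

For finite $D$, put $\chi_t(D)=(-1)^{|Y_t\cap D|}$. The product of $(-1)^{Y(y)}$ over a uniform odd subset of $\bar N_x$ is the common sign if $Y$ is constant there, and a fair sign otherwise. This is exactly the effect of a mark at $x$. Hence
$$\mathbb E\chi_{t+u}(D)=\mathbb E\chi_t(D_u),\tag{A.3}$$
where $(D_u)$ is an independent process started from $D$. In it, each $x\in D$ rings at rate one and changes $D$ to $(D\setminus\{x\})\triangle S$, with $S$ a uniform odd subset of $\bar N_x$. The parity of $|D_u|$ is conserved.

*Claim 1. If $t\ge n$ and $Y$ is $(n,v_0t/2)$-mixed at each of $n$ pixels of $D$, then $|\mathbb E\chi_t(D)|\le Cn^{-a}$.*

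Call $x\in D$ *pivotal* if the last mark in $\bar N_x$ before time $t$ is at $x$, and the mask is nonconstant on $\bar N_x$ just before that mark. Reversing the sign of this mark changes $Y_t$ only at $x$ and preserves the set of pivotal pixels. Doing so at the lexicographically first pivotal pixel is a measure-preserving involution that negates $\chi_t(D)$. Thus $|\mathbb E\chi_t(D)|$ is at most the probability that no pixel is pivotal.

Let $k=\lfloor n^{1/(2d)}\rfloor$ and $u=k/v_0+1$. Choose $k$ of the $n$ pixels at mutual distances greater than $2\bar vu+2$. This is possible because $Ck^{d+1}\le n$ for large $n$. By (A.2), $Y_{t-u}$ is $(k,k)$-mixed at all of them, except with probability $Cn^{-a}$. Condition on such a state.

By Lemma 1, there is a fixed $R$ such that, for each chosen $x$, the mask $Y_{t-1}$ is nonconstant on $Q_R(x)$ with probability at least $1/2$. A bounded sequence of marks can then carry the label opposite to that of $x$ to a neighbor of $x$, and end with a mark at $x$. So $x$ is pivotal with probability at least $c$.

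For each chosen $x$, ignore the marks outside $Q_{\bar vu+1}(x)$ after time $t-u$. This makes the $k$ pivotality events independent, and changes each with probability at most $Ce^{-k}$. Hence none of them occurs with probability at most $e^{-ck}+Cke^{-k}$. The claim follows.

*Claim 2. Let $f(t)=\sup_{|D|\text{ odd}}P(|D_t|\le t/2)$. Then $f(t)\le Ct^{-a}$.*

First let $|D|\ge n$ and $t\ge n^2$. Take $Y$ with independent labels and foreground density $1/t$. The hypothesis of Claim 1 fails with probability at most $ne^{-cn^2}$. By (A.3),
$$P(|D_t|\le t)\le16\,\mathbb E(1-2/t)^{|D_t|}=16\,\mathbb E\chi_t(D)\le Cn^{-a}.$$
For $t\ge2n^2$, the strong Markov property now gives
$$f(t)\le\sup_{|D|\text{ odd}}P\big(|D_u|<n\text{ for all }u\le t/2\big)+Cn^{-a}.\tag{A.4}$$

An odd set is never empty. It gains two points when its lexicographically largest point $x$ rings with $S=\{x,x+e_1,x+e_2\}$. So it reaches size $n$ in unit time with probability bounded below in terms of $n$. By (A.4), $f(t)\to0$.

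Now take $n=\lfloor\sqrt t/2\rfloor$ and inspect the process at times $2n,4n,\dots,2n^2$. Then (A.4) gives $f(t)\le f(2n)^n+Cn^{-a}$. Since $a$ is arbitrary, the claim follows.

*Conclusion.* Let $Y$ be $(L,L)$-mixed and $D=\{0\}$. Except with probability $CL^{-a}$, the set $D_{2L}$ has at least $L$ points and lies in $Q_{2\bar vL}$. By the choice of $K$, Claim 1 applies to this set with $n=L$ and $t=(K-2)L$. Hence (A.3) gives
$$|P(Y_{KL}(0)=1)-\tfrac12|\le CL^{-a}.$$

For nested masks, the probability of disagreement is the difference of the marginals. For general $Y,Y'$, choose $Z\subset Y\cap Q_L$ and $Z'\subset Y'\cap Q_L$, each of size $L$. All five masks in the chain
$$Y\supset Z\subset Z\cup Z'\supset Z'\subset Y'$$
are $(L,L)$-mixed. Summing the four disagreement probabilities proves the lemma. ∎

**Proof of Theorem 1.** (a) We use a self-improving estimate in the spirit of Holley (1985). Put $b'=bd+1$ and $a=b'+d+2$, and take $\delta$ from Lemma 1. Fix an integer $K_1\ge\max(4K,\,2(\bar vK+1)/v_0)$. We claim that if $t\ge K_1L$ and $Y,Y'$ are $(L,v_0t/2)$-mixed, then
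$$P(Y_t(0)\ne Y'_t(0))\le C_1L^d\pi(L)^2+C_1L^{d+1-a},\tag{A.5}$$
with $C_1$ uniform on $\Theta_\delta$.

Let $t_1=t-2KL$, $t_2=t-KL$ and $R=\bar vKL$. By (A.2), except with probability $CL^{d+1-a}$, both masks are $(L,L)$-mixed at every point of $Q_R$ at times $t_1$ and $t_2$. Except with probability $e^{-R}$, a disagreement at the origin at time $t$ requires one in $Q_R$ at time $t_2$.

Given mixed states at $t_1$, a disagreement in $Q_R$ at $t_2$ has probability at most $|Q_R|\pi(L)$. Given the past up to $t_2$ and mixed states at $t_2$, the final disagreement has probability at most $\pi(L)$. This proves (A.5).

Since $K\ge2/v_0$, taking $t=KK_1L$ shows that the right side of (A.5) bounds $\pi(K_1L)$. So for $L\ge2C_1K_1^{b'}$,
$$\pi(L)\le L^{-b'}\ \Longrightarrow\ \pi(K_1L)\le2C_1L^{-b'-1}\le(K_1L)^{-b'}.$$

By Lemma 2, we can fix $L_0\ge2C_1K_1^{b'}$ with $\pi(L_0)\le L_0^{-b'}/2$ in the Poisson limit. By the speed limit, up to an arbitrarily small error, $\pi(L_0)$ involves only finitely many initial patterns and the ordered list of marks in a bounded region. The law of that list converges as $(\theta_1,\theta_2)\to(1/2,0)$. After decreasing $\delta$, we therefore have $\pi(L_0)\le L_0^{-b'}$ on $\Theta_\delta$. By induction, $\pi(L)\le L^{-b'}$ for every $L=K_1^jL_0$.

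Finally, take $s=0$ and $t=T/h$, so that $v\tau\le v_0t/2$ and $n\le(t+1)^d$. The largest $L=K_1^jL_0$ not exceeding $\min(n,t/K_1)$ is at least $cn^{1/d}$. Now (A.5) gives (a).

(b) Start from a mask with infinitely many pixels of each label. Let $\nu$ be a weak limit point of the time-averaged laws. It is stationary because the updates are local. By (A.2),
$$\nu\big(\text{not }(L,L)\text{-mixed}\big)\le CL^{1-a}.\tag{A.6}$$
So both labels occur infinitely often under $\nu$. By (a), the chain from every mask with this property converges to $\nu$. This gives uniqueness and translation invariance.

For the rate, couple $Y$ with $Y'\sim\nu$, and set $L=\lfloor\min(n,v\tau)\rfloor\ge cn^{1/d}$. At each pixel of $W$, apply (A.6) and then (a) with exponent $bd$, decreasing $\delta$ accordingly. A union bound gives $C|W|n^{-b}$.

(c) Let $u_i$ be the $\nu$-probability that all of $\bar N_0$ has label $i$, and let $\mu=1-u_0-u_1$. Stationarity gives $\rho=u_1+\theta_1\mu$, that is,
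$$\rho-\tfrac12=(\theta_1-\tfrac12)\mu+\tfrac12(u_1-u_0).$$
If $\theta_1\ge1/2$, then $\nu$ dominates the equilibrium at $1-\theta_1$, which is its image under label exchange. So $u_1\ge u_0$, with equality at $\theta_1=1/2$. The case $\theta_1\le1/2$ is symmetric. By (A.6), a box of fixed size is nonconstant with probability at least $1/2$, so $\mu\ge c$. This proves the statement about $\rho$.

Next, fix a pattern on $Q_R$. Some pair of adjacent pixels has different labels with positive probability. A label can be carried along any lattice path by marking its pixels in order with the appropriate sign. Carry the two labels along opposite rays to two sources far outside $Q_R$.

Then paint the pixels $s\in Q_R$ in lexicographic order. For each, use a path from the required source that avoids the other source and meets $Q_R$ only in $\{s+je_1:j\ge0\}$. Such a path exists because $d\ge2$, and it meets no previously painted pixel. This prescribes finitely many coins and marks in a finite box. By stationarity, the pattern has positive probability.

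(d) By (b) and label exchange, we may assume that $Y$ is finite. A mask with fewer than $n$ foreground pixels is erased within $n$ steps with probability bounded below. So almost surely the chain is erased or reaches size $n$. Apply (b) from the first time it reaches that size. Let $T\to\infty$ and then $n\to\infty$. The probability of reaching size $n$ decreases to the probability of never being erased. ∎

**Proof of Theorem 2.** Let $\theta_1\ge1/2$ and $s\notin Y$. Apply Theorem 1(b) and (c) at the preference $\min(\theta_1,\frac12+\delta)$. By monotonicity in $\theta_1$,
$$P(Y^{(T)}(s)=0)\le\tfrac12-c(\theta_1-\tfrac12)+Cn^{-b}.$$
The final flips affect only pixels that agree with $Y$. Hence
$$P(\tilde Y(s)=0)=(1-\theta_3)P(Y^{(T)}(s)=0)\le\tfrac12-c\big(\theta_1-\tfrac12+\theta_3\big)+Cn^{-b}.$$
This is strictly below $1/2$ when the constant in the hypothesis is large enough. The other statement follows by label exchange. ∎

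**Proof of Corollary 1.** At $\theta_1=1/2$, reflection and label exchange show that the foreground probabilities at $0$ and $e_1$ sum to one. The first is strictly larger, because the nested masks $Y$ and $Y-e_1$ still differ at $0$ if that pixel is never marked. Thus $\Delta_T=0$.

At pixels with $|s_1|\le2v\tau/3$, the half-space is $(n,v\tau)$-mixed with $n\ge c\tau^2$. For large $T$ we have $T^{-b}\ge Cn^{-b}$, so Theorem 2 gives the sign and the lower bound. The speed limit gives the upper bound. ∎

**Proof of Corollary 2.** The Kullback–Leibler divergence between the two coin laws is at most $16T^{-2b}$. The annotations use at most $T^{2b}/32$ coins, and all other randomness has the same law in both cases. By Pinsker's inequality, the two data distributions are within $1/2$ in total variation. By Corollary 1, the two values of $\tilde\phi(0)$ differ by at least $v\tau$. The two expected errors therefore sum to at least $v\tau/2$. ∎

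**Proof of Corollary 3.** For large $T$, the mask $Y$ lies in $Q_{v\tau/2}$ and is $(|Y|,v\tau)$-mixed at every pixel of that box. Theorem 2 gives the identity. Every offset is either contained in $\tilde c$ or contains it. In the first case it misses $Y$. In the second it has at least $|Q_{v\tau/2}|-|Y|$ pixels, which gives the Dice bound. ∎
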